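# A Converse to the Degree Bound in Toric Likelihood Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood (ML) degree of a log-linear model is at most the degree of its toric variety. We show that in fixed dimension it cannot be much smaller. For every log-linear model of dimension $d$ on $n$ states with the standard scaling, the degree is at most $(Cd^2\log n)^d$ times the ML degree, where $C$ is an absolute constant. For any complex scaling of distinct lattice points, the same holds with $\log n$ replaced by the logarithmic height of the scaling. The exponent $d$ is optimal in both statements, in the first when the design matrix may have repeated columns. For reflexive simplices with the standard scaling we improve the factor to $d^{O(d)}$. Up to this factor, we thereby determine the doubly exponential ML degrees of three families of Sylvester simplices, and the largest ML degree of a reflexive polytope. The proof combines Hörmander's $L^2$ estimate with generic vanishing on the torus.

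## 1 Introduction

A *log-linear model* is the positive part of a toric variety. The algebraic complexity of fitting it to data is measured by its *maximum likelihood degree* [7], the number of complex solutions of the score equations. This number depends on a design matrix and on a *scaling*, which gives a weight to each state. It is at most the degree of the variety, with equality for generic scalings [17]. It is smaller exactly when the principal $A$-determinant vanishes at the scaling [1].

The usual scaling in statistics gives every state weight one, and it is often not generic. Améndola and Oldekop [2] studied this *standard scaling* for reflexive polytopes. They found an ML degree drop for 2784 of the 4319 reflexive polyhedra, and showed that the cube $[-1,1]^d$ loses a factor $d!$. With binomial weights the ML degree of the cube falls to one. They also conjectured that four families of reflexive simplices have no drop. Three of these are built from Sylvester's sequence and have doubly exponential degree.

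These results raise the question of how large a drop can be. The vanishing of the principal $A$-determinant does not answer it. The size of a drop depends on the singularities of a hypersurface, which may be non-isolated or lie on the toric boundary. The ML degrees that occur have been studied for special families, including scrolls [1], Hirzebruch surfaces [23], independence models [8] and certain three-dimensional Cayley polytopes [12]. The closest general result is the theorem of Améndola, Oldekop and Wiesmann [3] that the ML degree of a model is at least that of each face. For $d\ge2$ we know of no earlier general lower bound in terms of the degree.

In this paper we prove such a bound. Every log-linear model of dimension $d$ on $n$ states, with the standard scaling, satisfies

$$\frac{\deg(V_A)}{(10^4\,d^2\log n)^d}\ \le\ \operatorname{mldeg}(V_A)\ \le\ \deg(V_A).$$

For any complex scaling of distinct lattice points, $\log n$ is replaced by the logarithmic height of the scaling. Thus, in fixed dimension, a scaling can divide the degree by $K^d$ only if its height is at least of order $K$. Binomial weights show that this is sharp. So do repeated coin tosses, which have the standard scaling and a design matrix with repeated columns. In topological terms, the Bernstein–Khovanskii–Kouchnirenko formula for the Euler characteristic of a hypersurface in a torus holds up to this factor, whatever the singularities are.

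One consequence is that, in each dimension, only finitely many models with distinct columns and the standard scaling have a given ML degree. Another is that the three Sylvester families have ML degree $\deg^{1-o(1)}$, as the conjecture in [2] predicts. We do not prove the exact equality conjectured there. Our bounds are informative when the degree is large compared with the dimension, and say nothing new about small polytopes such as the reflexive polyhedra.

For $d=1$ the theorem says that a polynomial of small height has many distinct roots. This belongs to the circle of ideas of Erdős and Turán [13], and we claim no novelty in that case. In higher dimension we do not locate critical points or singularities. We construct square-integrable holomorphic forms on covers of the model, and bound their number by the ML degree. The use of large abelian covers follows Pardini [21]. The cutoff construction is of the kind used to prove the Ohsawa–Takegoshi theorem [20].

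Section 2 fixes notation and states the results that we quote. Section 3 contains the main theorems and the examples showing sharpness. The central inequality is proved in Section 4. In Section 5 we improve it for polytopes with a fixed normal fan and for simplices, and Section 6 treats reflexive polytopes.

## 2 Log-Linear Models and Euler Characteristics

Let $A\in\mathbb Z^{d\times n}$ have columns $a_1,\dots,a_n$, and assume that $P=\operatorname{conv}(a_1,\dots,a_n)$ has dimension $d\ge1$. A *scaling* is a vector $c\in(\mathbb C^*)^n$. Repeated columns are allowed, but in that case we require $c$ to be positive. Then

$$f_c=\sum_{i=1}^n c_i\theta^{a_i}$$

has Newton polytope $P$. Put $T=(\mathbb C^*)^d$. The *scaled toric variety* $V_A^c\subseteq\mathbb P^{n-1}$ is the closure of the image of $T$ under $\theta\mapsto(c_1\theta^{a_1}:\dots:c_n\theta^{a_n})$. We omit $c$ when it is the standard scaling $(1,\dots,1)$. The *ML degree* counts, for generic data $u$, the critical points of $\prod_i (p_i/\sum_j p_j)^{u_i}$ on the part of $V_A^c$ where $p_1\cdots p_n\sum_jp_j\neq0$.

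For a Laurent polynomial $f$, let $U_f=\{\theta\in T: f(\theta)\ne0\}$.

**Theorem 2.1** ([16], [17, Theorem 3.2], [1]). *If the differences $a_i-a_j$ generate $\mathbb Z^d$, then*
$$\operatorname{mldeg}(V_A^c)=(-1)^d\chi(U_{f_c})\ \le\ d!\operatorname{vol}(P)=\deg(V_A^c).$$

We measure drops multiplicatively.

**Definition 2.2.** The *ML degree ratio* is $\operatorname{mlratio}(V_A^c)=\deg(V_A^c)/\operatorname{mldeg}(V_A^c)$.

If the differences generate a proper sublattice, then passing to it divides both the volume and the Euler characteristic by its index. So in every case

$$\operatorname{mlratio}(V_A^c)=\frac{d!\operatorname{vol}(P)}{(-1)^d\chi(U_{f_c})}.\tag{1}$$

We write $\theta=e^{\rho+i\alpha}$ coordinatewise, with $\rho\in\mathbb R^d$ and $\alpha\in(\mathbb R/2\pi\mathbb Z)^d$. We use the Haar measure $d\lambda=(2\pi)^{-d}d\rho\,d\alpha$ and the invariant form $\omega_T=\bigwedge_j d\theta_j/\theta_j$. The mean of a function $F$ over $\alpha$, for fixed $\rho$, is denoted by $\langle F\rangle_\rho$.

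We need three further results. In the first, $L_\xi$ is the rank one local system on $T$ with monodromy $\xi\in(\mathbb C^*)^d$.

**Theorem 2.3** (Generic vanishing [14], [19, Theorem 1.2(v)]). *Let $\mathcal K$ be a rank one local system on $U_f$. For all $\xi$ outside a proper Zariski closed set, $H^j(U_f,\mathcal K\otimes L_\xi)=0$ for $j\neq d$. For these $\xi$, the group $H^d$ has dimension $(-1)^d\chi(U_f)$.*

This is the cited theorem applied to the derived direct image of $\mathcal K[d]$ on $T$. That complex is perverse because $U_f\hookrightarrow T$ is an affine open embedding.

**Theorem 2.4** ([9, §3.2]). *Let $Y$ be a smooth quasi-projective variety of pure dimension $d$. The square-integrable regular $d$-forms on $Y$ inject into $H^d(Y,\mathbb C)$.*

Indeed, such forms extend holomorphically to a normal crossing compactification, and Deligne proves injectivity for all logarithmic forms.

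**Theorem 2.5** (Hörmander's estimate [15], in the form of [10]). *Let $\Phi$ be smooth and strictly plurisubharmonic on $U_f$. Let $\beta$ be a $\bar\partial$-closed $(0,1)$-form with locally bounded coefficients. Suppose that $i\bar\beta\wedge\beta\le G\, i\partial\bar\partial\Phi$ for a function $G\geq 0$ with $\int Ge^{-\Phi}d\lambda<\infty$. Then there is a function $\eta$ on $U_f$ with*
$$\bar\partial\eta=\beta,\qquad\int|\eta|^2e^{-\Phi}d\lambda\le\int Ge^{-\Phi}d\lambda .$$

The usual statement applies because $U_f\subset\mathbb C^d$ is pseudoconvex and $\lambda$ differs from Lebesgue measure by a pluriharmonic weight.

## 3 Heights and ML Degree Drops

**Definition 3.1.** The *height* of a scaling is
$$\operatorname{ht}(c)=\log\frac{|c_1|+\dots+|c_n|}{\min\{|c_i| : a_i\text{ is a vertex of }P\}} .$$

The height is at least $\log 2$, and the standard scaling has height $\log n$. Our main result is the following.

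**Theorem 3.2.** *For every design matrix $A$ and scaling $c$ as in Section 2,*
$$\operatorname{mlratio}(V_A^c)\le\bigl(10^4\,d^2\min\{\operatorname{ht}(c),\,n\}\bigr)^d .$$
*In particular, $\operatorname{mlratio}(V_A)\le(10^4\,d^2\log n)^d$.*

We deduce it from a more precise inequality. The *Ronkin function* $N_f(\rho)=\langle\log|f|\rangle_\rho$ of a nonzero Laurent polynomial is finite and convex [22].

**Definition 3.3.** The *oscillation* of $f$ is
$$\operatorname{osc}(f)=\sup_{\rho\in\mathbb R^d}\ \bigl\langle\,\bigl|\log|f|-N_f(\rho)\bigr|\,\bigr\rangle_\rho .$$

It is positive unless $f$ is a monomial.

**Theorem 3.4.** *Let $f$ be a Laurent polynomial with $d$-dimensional Newton polytope $P$. Then*
$$(-1)^d\chi(U_f)\ \ge\ \frac{\operatorname{vol}(P)}{2\,\lceil1100\,d\operatorname{osc}(f)\rceil^{d}} .$$

The proof is given in Section 4. By (1) and $2\,d!\le(2d)^d$, the theorem implies

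$$\operatorname{mlratio}(V_A^c)\le(2202\,d^2K)^d\qquad\text{whenever }K\ge\max\{1,\operatorname{osc}(f_c)\}.\tag{2}$$

To estimate the oscillation we use the support function $H_P(\rho)=\max_{a\in P}a\cdot\rho$.

**Lemma 3.5.** *Let $f$ have Newton polytope $P$. Then $\log|f|-H_P$ is bounded above and $N_f-H_P$ is bounded. If all vertex coefficients of $f$ have modulus at least one, then*
$$\operatorname{osc}(f)\le2\sup_\rho\,\bigl\langle(\log|f|-H_P)^+\bigr\rangle_\rho .$$

*Proof.* The triangle inequality gives $\log|f|\le H_P+\log\|f\|_1$, where $\|f\|_1$ is the sum of the moduli of the coefficients.

Let $v$ be a vertex with coefficient $c_v$, and write $f=c_v\theta^v(1+g)$. The exponents of $g$ lie in an open half-space. So there is a nonempty open set of $\rho$ on which $|g|<1$ for all $\alpha$, and there the series $\log(1+g)$ has mean zero. On this set $N_f(\rho)=\log|c_v|+v\cdot\rho$. By convexity, $N_f(\rho)\ge\log|c_v|+v\cdot\rho$ everywhere. This proves the boundedness claims, and gives $N_f\ge H_P$ when all $|c_v|\ge1$.

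Finally, $\log|f|-N_f$ has mean zero. The mean of its modulus is therefore twice the mean of its positive part. ∎

*Proof of Theorem 3.2.* Multiplying $c$ by a constant, we may assume that the minimum in Definition 3.1 is one. Lemma 3.5 then gives $\operatorname{osc}(f_c)\le2\operatorname{ht}(c)$.

Dobrowolski and Smyth [11] proved that a Laurent polynomial with at most $n$ terms, $n\geq 2$, has Mahler measure at least $2^{2-n}$ times the largest modulus of a coefficient. Apply this to $f_c(e^\rho\theta)$, whose Mahler measure is $e^{N_{f_c}(\rho)}$. We get $\log|f_c|-N_{f_c}\le\log n+n\log2\le2n$, and hence $\operatorname{osc}(f_c)\le4n$.

Now use (2) with $K=4\min\{\operatorname{ht}(c),n\}$. ∎

**Corollary 3.6.** *Fix $d$. If $A$ has distinct columns and $\operatorname{mldeg}(V_A)\le r$, then $\deg(V_A)=O_d(r\log^d(2r))$. In particular, only finitely many $d$-dimensional log-linear models with distinct columns and the standard scaling have ML degree at most $r$.*

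*Proof.* Let $D=\deg(V_A)$. Since $V_A$ spans $\mathbb P^{n-1}$, we have $n\le D+d$. Hence $D\le r\,(10^4d^2\log(D+d))^d$. This gives $D=O_d(r^2)$, and substituting back gives the stated bound.

We may assume that the differences of the columns generate $\mathbb Z^d$, so that $P$ has bounded volume. There are finitely many such lattice polytopes up to affine unimodular equivalence [18]. ∎

The next example shows that the order of growth in Theorem 3.2 is correct in every dimension.

**Example 3.7** (Coin tosses). Toss each of $d$ coins $j$ times. There are $n=2^{dj}$ outcomes, and the column of an outcome lists the number of heads of each coin. Then
$$f=\prod_{i=1}^d(1+\theta_i)^j,\qquad U_f=(\mathbb C\setminus\{0,-1\})^d .$$
The ML degree is one, and
$$\operatorname{mlratio}(V_A)=d!\,j^d\ge(dj/e)^d\ge\bigl(\tfrac12\log n\bigr)^d .$$
So for fixed $d$, the largest ratio among models with at most $n$ states and the standard scaling has order exactly $(\log n)^d$.

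Merging equal columns gives the binomial scaling of $[0,j]^d$, with the same height and ratio. For $j=2$ this is one of the ML degree one scalings of [2, Theorem 5.9]. These scalings also show that Corollary 3.6 fails for arbitrary weights.

Even with distinct columns and the standard scaling, the ratio is not bounded in terms of $d$ alone.

**Example 3.8.** Let $p_1,\dots,p_j$ be distinct odd primes with product $M$, and let $f=\prod_i(1+\theta^{M/p_i})$. Reducing modulo each $p_i$ shows that the subset sums of the exponents $M/p_i$ are distinct. So all nonzero coefficients of $f$ equal one. Every root satisfies $\theta^M=-1$, so there are at most $M$ distinct roots. The ratio is therefore at least $\sum_i1/p_i$, which is unbounded.

## 4 Square-Integrable Polynomials

In this section we prove Theorem 3.4. Throughout, $f$ has a $d$-dimensional Newton polytope $P$. We fix a positive integer $q$ and put $k=1/q$.

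For a $d$-dimensional polytope $Q$, let $E(Q)$ be the span of the monomials $\theta^a$ with $a\in\mathbb Z^d$ in the interior of $Q$. If $g=\sum g_a\theta^a$ is holomorphic on $T$, then
$$\int|g|^2e^{-2H_Q}d\lambda=\sum_a|g_a|^2\int_{\mathbb R^d} e^{2(a\cdot\rho-H_Q(\rho))}d\rho .$$
The integral on the right converges exactly when $a$ is interior to $Q$. Hence

$$\int|g|^2e^{-2H_Q}d\lambda<\infty\iff g\in E(Q).\tag{3}$$

For $s\ge0$ define
$$J_s(f)=\Bigl\{g\text{ holomorphic on }T:\ \int|g|^2\,|f|^{-2k}e^{-2sH_P}\,d\lambda<\infty\Bigr\}.$$
By Lemma 3.5 and (3), $J_s(f)$ is a subspace of $E((k+s)P)$.

We first bound $J_0$ by the Euler characteristic. We then show that $J_{k/d}$ is large, and finally pass from $J_{k/d}$ to $J_0$. Write $f_m(\theta)=f(\theta_1^m,\dots,\theta_d^m)$.

**Proposition 4.1.** *As $m\to\infty$, with $f$ and $q$ fixed,*
$$\dim J_0(f_m)\le(-1)^d\chi(U_f)\,m^d+O(m^{d-1}).$$

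*Proof.* Let
$$Y_m=\{(\theta,y)\in T\times\mathbb C^*: y^q=f_m(\theta)\}.$$
This is an unramified cover of $U_{f_m}$, so it is smooth. For $g\in J_0(f_m)$, the form $g\,y^{-1}\omega_T$ is square-integrable on $Y_m$, because $|y|=|f_m|^k$. For a $q$-th root of unity $\zeta$, the deck transformation $y\mapsto\zeta y$ multiplies this form by $\zeta^{-1}$. By Theorem 2.4, $J_0(f_m)$ injects into the corresponding eigenspace of $H^d(Y_m,\mathbb C)$.

Now $Y_m$ is the fiber product of two covers of $U_f$. One is $Y_1$, and the other is the restriction of the $m$-th power map of $T$. The eigenspace is therefore
$$\bigoplus_{\xi_1^m=\dots=\xi_d^m=1}H^d(U_f,\mathcal K\otimes L_\xi),$$
where $\mathcal K$ is a rank one local system coming from $Y_1$ and independent of $m$.

A fixed proper Zariski closed set contains $O(m^{d-1})$ of these $m^d$ points $\xi$. By Theorem 2.3, all other summands have dimension $(-1)^d\chi(U_f)$. The dimension of every summand is at most the number of $d$-cells in a finite complex homotopy equivalent to $U_f$. ∎

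When $k\operatorname{osc}(f)$ is small, $|f|^k$ is nearly constant on most of each torus $\rho=\text{const}$. The next proposition shows that dividing by it then imposes few conditions.

**Proposition 4.2.** *Let $s=k/d$ and $\ell=k+s$. The codimension of $J_s(f)$ in $E(\ell P)$ is at most*
$$200\,d\,k\operatorname{osc}(f)\cdot\dim E(\ell P).$$

*Proof.* **The weight.** Fix $\varepsilon>0$. There is a smooth function $\varphi(\rho)$ with positive definite Hessian and $|\varphi-N_f|\le\varepsilon$. Indeed, $N_f$ is convex and within bounded distance of $H_P$, so it is Lipschitz. Mollify it, and take a convex combination that gives a small positive weight to $\log\sum_v e^{v\cdot\rho}$, the sum running over the vertices of $P$.

On $U_f$ define
$$w=2k(\log|f|-\varphi),\qquad \Phi=2\ell\varphi+\tau(w),\qquad\text{where }\ \tau(t)=t+\frac1d\log\frac{1+e^t}{2}.$$
We have $\tau(0)=0$, $1<\tau'<1+1/d$ and $\tau''(t)=e^t/(d(1+e^t)^2)$. Since $\log|f|$ is pluriharmonic on $U_f$,
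$$i\partial\bar\partial\Phi=2k\bigl(1+\tfrac1d-\tau'(w)\bigr)\,i\partial\bar\partial\varphi+\tau''(w)\,i\partial w\wedge\bar\partial w .$$
So $\Phi$ is strictly plurisubharmonic, and

$$i\partial\bar\partial\Phi\ge\tau''(w)\,i\partial w\wedge\bar\partial w.\tag{4}$$

By Lemma 3.5, $w$ is bounded above, so $\tau(w)-w$ is bounded. Hence $e^{-\Phi}$ lies between two positive constant multiples of $|f|^{-2k}e^{-2sH_P}$. A holomorphic function $g$ on $U_f$ with $\int|g|^2e^{-\Phi}d\lambda<\infty$ is locally square-integrable on $T$, so it extends across $f=0$. Thus these functions are exactly the elements of $J_s(f)$.

**The cutoff.** Let $\kappa(t)$ equal $0$ for $t\le-1$, equal $1-t^2$ for $-1\le t\le0$, and equal $1$ for $t\ge0$. Then $\kappa$ is Lipschitz and $\kappa e^{-\tau/2}$ is bounded. We claim that

$$\bigl(1-\kappa(t)e^{-\tau(t)/2}\bigr)^2\le|t|,\qquad\frac{\kappa'(t)^2e^{-\tau(t)}}{\tau''(t)}\le81\,d\,|t|,\tag{5}$$

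the second for $t\neq-1$.

The first inequality is clear for $t\le-1$. For $t\ge0$ it follows from $0\le\tau(t)\le2t$, which gives $0\le 1-e^{-\tau(t)/2}\le\min\{1,t\}$. For $-1\le t\le0$ it follows from
$$1-|t|\le1-t^2\le\kappa(t)e^{-\tau(t)/2}\le(1-t^2)e^{|t|}\le1+|t| .$$
The second concerns only $-1<t<0$. There $e^{-\tau(t)}\le2e^{-t}/(1+e^t)$, so its left side is at most
$$8dt^2(e^{-2t}+e^{-t})\le8(e^2+e)\,d\,|t|\le81\,d\,|t| .$$

**Correcting the monomials.** We work in the Hilbert space $\mathcal H=L^2(e^{-2\ell\varphi}d\lambda)$. For each lattice point $a$ interior to $\ell P$, let $\psi_a=\theta^a/\|\theta^a\|$. These functions are orthonormal. The probability density $|\psi_a|^2e^{-2\ell\varphi}$ depends only on $\rho$, so

$$\int|w|\,|\psi_a|^2e^{-2\ell\varphi}d\lambda\le\sup_\rho\langle|w|\rangle_\rho\le\gamma,\qquad\text{where }\gamma=2k(\operatorname{osc}(f)+\varepsilon).\tag{6}$$

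Apply Theorem 2.5 to $\beta=\bar\partial(\kappa(w)\psi_a)=\kappa'(w)\psi_a\,\bar\partial w$. By (4) we may take $G=\kappa'(w)^2|\psi_a|^2/\tau''(w)$. By (5) and (6), we obtain $\eta_a$ with $\bar\partial\eta_a=\beta$ and
$$\|e^{-\tau(w)/2}\eta_a\|^2=\int|\eta_a|^2e^{-\Phi}d\lambda\le81\,d\,\gamma .$$
The function $g_a=\kappa(w)\psi_a-\eta_a$ is holomorphic on $U_f$ and square-integrable against $e^{-\Phi}$. Hence $g_a\in J_s(f)$. Using (5) and (6) again,
$$\|\psi_a-e^{-\tau(w)/2}g_a\|\le\|(1-\kappa(w)e^{-\tau(w)/2})\psi_a\|+\|e^{-\tau(w)/2}\eta_a\|\le\sqrt\gamma+9\sqrt{d\gamma}\le10\sqrt{d\gamma}.$$

**Counting.** The subspace $W=e^{-\tau(w)/2}J_s(f)$ of $\mathcal H$ has the same dimension as $J_s(f)$. Let $\Pi$ be the orthogonal projection onto $W$. Since the $\psi_a$ are orthonormal,
$$\dim W=\operatorname{tr}\Pi\ge\sum_a\|\Pi\psi_a\|^2=\sum_a\bigl(1-\operatorname{dist}(\psi_a,W)^2\bigr)\ge(1-100\,d\gamma)\dim E(\ell P).$$
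Letting $\varepsilon\to0$ completes the proof. ∎

The factor $e^{-2sH_P}$ provided the positivity in (4). We now remove it.

**Lemma 4.3.** *Let $s>0$ be such that $sP$ is a lattice polytope. Then*
$$\dim\bigl(E(kP)/J_0(f)\bigr)\le\dim\bigl(E((k+s)P)/J_s(f)\bigr).$$

*Proof.* Let $b$ range over the vertices of $sP$, so that $e^{sH_P}=\max_b|\theta^b|$. Choose a smooth projective compactification $X$ of $U_f$ with simple normal crossing boundary $\bigcup_jD_j$, on which the map to projective space given by the $\theta^b$ is a morphism.

The functions $f$ and $\theta^b$ and the form $\omega_T$ have no zeros or poles on $U_f$. In local coordinates $z$ adapted to the boundary, each is therefore given by a unit times a Laurent monomial. Locally, $\max_b|\theta^b|$ is comparable to a single $|\theta^b|$. So the measure $|f|^{-2k}e^{-2sH_P}d\lambda$ is locally comparable to Lebesgue measure times a product of powers of the $|z_j|$.

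Expanding in a Laurent series in $z$, we find that a Laurent polynomial $g$ lies in $J_s(f)$ if and only if
$$\operatorname{ord}_{D_j}g+\operatorname{ord}_{D_j}\omega_T-k\operatorname{ord}_{D_j}f-\min_b\operatorname{ord}_{D_j}\theta^b>-1\quad\text{for all }j.$$
The criterion for $J_0(f)$ is the same without the minimum.

Let $p$ be a general linear combination of the $\theta^b$. Then $\operatorname{ord}_{D_j}p=\min_b\operatorname{ord}_{D_j}\theta^b$ for all $j$. Hence $pg\in J_s(f)$ if and only if $g\in J_0(f)$. Multiplication by $p$ maps $E(kP)$ into $E((k+s)P)$, so it induces an injection of the quotients. ∎

*Proof of Theorem 3.4.* Take $q=\lceil1100\,d\operatorname{osc}(f)\rceil$ and let $m$ be a multiple of $qd$. The Newton polytope of $f_m$ is $mP$, and $(k/d)\,mP$ is a lattice polytope. The map $\alpha\mapsto m\alpha$ preserves Haar measure, so $\operatorname{osc}(f_m)=\operatorname{osc}(f)$. Proposition 4.2 and Lemma 4.3, applied to $f_m$, give
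$$\dim J_0(f_m)\ge\dim E(kmP)-\tfrac{2}{11}\dim E\bigl((1+\tfrac1d)kmP\bigr).$$
Divide by $m^d$ and let $m\to\infty$. By Proposition 4.1,
$$(-1)^d\chi(U_f)\ge k^d\operatorname{vol}(P)\Bigl(1-\tfrac2{11}\bigl(1+\tfrac1d\bigr)^d\Bigr)\ge\frac{\operatorname{vol}(P)}{2q^d},$$
because $2e/11<1/2$. ∎

## 5 Lattice Polytopes

We now turn to the setting of [2]. The columns of $A$ are all lattice points of a $d$-dimensional lattice polytope $P$, and the scaling is standard. We write $\deg(P)$, $\operatorname{mldeg}(P)$ and $\operatorname{mlratio}(P)$, and put $f_P=\sum_{a\in P\cap\mathbb Z^d}\theta^a$. The oscillation of $f_P$ can be far smaller than $\log n$, because $f_P$ may have a short expression as a rational function.

A *signed decomposition* of a cone writes its indicator function as a sum of indicator functions of full-dimensional cones with signs $\pm1$, modulo lower-dimensional cones.

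**Theorem 5.1** (Brion [6]; see [5]). *Suppose that the inner normal cones at the vertices of $P$ have signed decompositions into unimodular cones, using $L$ cones in total. Then*
$$f_P=\sum_{j=1}^L\pm\frac{\theta^{v_j}}{(1-\theta^{b_{j1}})\cdots(1-\theta^{b_{jd}})},$$
*where each $v_j$ is a vertex of $P$ and each $b_{j1},\dots,b_{jd}$ is a basis of $\mathbb Z^d$.*

From now on, $C$ denotes an absolute constant that may change from one statement to the next.

**Proposition 5.2.** *In the situation of Theorem 5.1,*
$$\operatorname{mlratio}(P)\le\bigl(Cd^2(d+\log L)\bigr)^d .$$

*Proof.* For $r>0$ we have
$$|1-re^{it}|^2=(1-r)^2+4r\sin^2(t/2)\ge\sin^2(t/2).$$
So $F=|f_P|e^{-H_P}$ satisfies
$$F^{1/2}\le\sum_{j=1}^L\prod_{i=1}^d\bigl|\sin(b_{ji}\cdot\alpha/2)\bigr|^{-1/2}.$$
For fixed $j$, the angles $b_{ji}\cdot\alpha$ are independent and uniform. The mean of $|\sin(t/2)|^{-1/2}$ is at most $2$, since $\sin(t/2)\ge t/\pi$ on $[0,\pi]$. Thus $\langle F^{1/2}\rangle_\rho\le2^dL$. By Lemma 3.5 and Jensen's inequality,
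$$\operatorname{osc}(f_P)\le4\sup_\rho\langle\log(1+F^{1/2})\rangle_\rho\le4\log(1+2^dL)\le5(d+\log L).$$
The claim follows from (2). ∎

Every rational fan has a unimodular subdivision, so $L$ can be chosen to depend only on the normal fan.

**Corollary 5.3.** *The ML degree ratio is bounded on the lattice polytopes with a given normal fan. In particular, for every $d$-dimensional lattice polytope $P$, we have $\operatorname{mldeg}(tP)=\Theta(t^d)$ as the integer $t$ tends to infinity.*

For simplices we obtain a uniform bound.

**Theorem 5.4.** *Let $P$ be a $d$-dimensional lattice simplex with normalized volume $V=d!\operatorname{vol}(P)$, and put $B=2d\log_2(2V)$. Then*
$$\operatorname{mlratio}(P)\le\bigl(Cd^3\log(2d)\log B\bigr)^d .$$
*For fixed $d$, this is $O((\log\log V)^d)$ as $V\to\infty$.*

*Proof.* We use Barvinok's reduction step [5]. A cone spanned by $d$ lattice vectors with determinant of modulus $D>1$ has a signed decomposition into at most $d$ such cones, each with determinant of modulus at most $D^{1-1/d}$.

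The edge vectors at a vertex of $P$ form a matrix of determinant $\pm V$. Up to a common sign, the rows of its adjugate span the normal cone. So we start from $D=V^{d-1}$, and $\log_2D<B$. After $t=\lceil d\log B\rceil$ rounds, every determinant has modulus at most $D^{(1-1/d)^t}\le D^{1/B}<2$. All cones are then unimodular.

Hence $L\le(d+1)d^t$, and $d+\log L\le Cd\log(2d)\log B$. Now apply Proposition 5.2. ∎

## 6 Reflexive Polytopes

Sylvester's sequence is defined by $t_1=2$ and $t_{i+1}=t_i^2-t_i+1$. Induction gives $2^{2^{d-2}}<t_d\le2^{2^{d-1}}$ for $d\ge2$. Balletti, Kasprzyk and Nill [4, Corollary 1.2] proved that every reflexive polytope of dimension $d\ge4$ satisfies

$$d!\operatorname{vol}(P)\le2(t_d-1)^2.\tag{7}$$

Degrees of reflexive polytopes can be doubly exponential in $d$. Their ML degree ratios are much smaller.

**Theorem 6.1.** *Let $P$ be a reflexive polytope of dimension $d\ge4$, with the standard scaling. Then*
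$$\operatorname{mlratio}(P)\le(Cd^2)^d\,2^{d^2}.$$
*If $P$ is a simplex, then $\operatorname{mlratio}(P)\le(Cd^4\log d)^d$.*

*Proof.* By (7), the normalized volume satisfies $V\le2^{2^d+1}$. Since $n\le V+d$, we have $\log n\le C2^d$. The first bound now follows from Theorem 3.2. For a simplex, apply Theorem 5.4 with $\log B\le Cd$. ∎

For comparison, the cube has ratio $d!$ by [2, Theorem 5.3].

The following simplices are reflexive up to translation:

$$\begin{aligned}
\mathcal R_d&=\operatorname{conv}(0,\ t_1e_1,\ \dots,\ t_de_d),\\
\mathcal S_d&=\operatorname{conv}(0,\ t_1e_1,\ \dots,\ t_{d-1}e_{d-1},\ 2(t_d-1)e_d),\\
\mathcal T_d&=e_1+\operatorname{conv}\bigl(0,\ 2e_2,\ 2e_3,\ 2t_1e_4,\ \dots,\ 2t_{d-3}e_d,\ -4e_1-2(e_2+\dots+e_d)\bigr).
\end{aligned}$$

The first two contain $0,e_1,\dots,e_d$. The third contains $0$, $e_1$ and $e_1+e_i$ for $i\geq2$. So their degrees are their normalized volumes, which by [2, Section 6] are
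$$t_d^2-t_d,\qquad2(t_d-1)^2,\qquad2^{d+1}(t_{d-2}-1).$$
Conjecture 6.5 of [2] predicts that these are also the ML degrees. For $\mathcal R_d$ and $\mathcal S_d$, monotonicity [3] applied to the longest edge gives about the square root of the predicted value. Theorem 6.1 gives the full exponent.

**Corollary 6.2.** *Let $d\geq 4$ and use the standard scaling.*

1. *For $P\in\{\mathcal R_d,\mathcal S_d,\mathcal T_d\}$,*
$$\frac{\log\operatorname{mldeg}(P)}{\log\deg(P)}=1-O\Bigl(\frac{d\log d}{2^d}\Bigr).$$
2. *The largest ML degree $M_d$ of a $d$-dimensional reflexive polytope satisfies*
$$\frac{2(t_d-1)^2}{(Cd^4\log d)^d}\le M_d\le2(t_d-1)^2 .$$

*Proof.* In each of the three families, $\log\deg(P)$ is at least a positive constant times $2^d$. By Theorem 6.1, $\log\operatorname{mlratio}(P)=O(d\log d)$. This proves the first claim. In the second, the upper bound follows from (7), and the lower bound from Theorem 6.1 applied to $\mathcal S_d$. ∎

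The fourth family in the conjecture has degree $(d+1)!$, which is too small for our bounds to apply usefully.

The design matrices in Examples 3.7 and 3.8 with large ratio either repeat or omit lattice points. Corollary 5.3 and Theorem 5.4 suggest that this may be necessary.

**Question 6.3.** For lattice polytopes $P$ with the standard scaling, is $\operatorname{mlratio}(P)$ bounded by a function of the dimension alone?

By Theorem 3.4, it would suffice to bound $\operatorname{osc}(f_P)$ in terms of $d$.
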